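\documentclass[11pt,a4paper]{article}
\title{When Total Variation Convergence on Cliques\\ Preserves Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cd}{\,|\,}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\M}{\mathcal{M}_+}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\maketitle

\begin{abstract}
Consider distributions that are Markov with respect to a finite undirected graph and have strictly positive densities with respect to a fixed product measure. Suppose that they converge setwise and that their clique marginals converge in total variation. We show that the limit is Markov, for all such sequences on all state spaces, if and only if in each prime component of the graph every vertex lies in at most two maximal cliques. The joint distributions then converge in total variation. For every other graph there is a counterexample in which the clique marginals do not change at all. If setwise convergence is replaced by weak convergence on Polish spaces, only the chordal graphs remain.
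\end{abstract}

\section{Introduction}

\citet{lauritzen:24} proves that a conditional independence $\mathbb{A}\cip\mathbb{B}\cd\mathbb{H}$ passes to limits in total variation. His proof uses total variation only on $\mathbb{B}\vee\mathbb{H}$; elsewhere setwise convergence is enough. In a graphical model it is therefore natural to ask whether total variation convergence is needed only on the cliques.

Setwise convergence alone does not suffice, even for a path with three vertices and bounded positive densities \citep[Lemma 4.4]{sutherland:26}. Known sufficient conditions control the conditional distributions or impose equicontinuity \citep{barbie:14,boeken:26}. For a chordal graph the question has an easy positive answer, since the density is an explicit function of its clique marginals. Without such a formula, the closest results concern the stability of Schr\"odinger systems. These treat two marginals and a fixed continuous cost \citep{nutz:22}, or several marginals and a fixed bounded cost \citep{carlier:20}. Here the marginals overlap, and all interactions may vary along the sequence without bounds or smoothness.

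We answer the question for strictly positive densities and every finite graph. The dividing line is not chordality. The answer is positive for all cycles, and negative for the complete bipartite graph $K_{2,3}$ and for the wheel with four spokes. What matters is whether some vertex lies in three cliques of the same prime component.

\section{Preliminaries}

Let $G=(V,E)$ be a finite undirected graph, with induced subgraphs $G_U$. A \emph{clique} is a maximal complete set. A \emph{decomposition} is a pair $(A,B)$ of proper subsets with union $V$, such that $A\cap B$ is complete, possibly empty, and no edge joins $A\setminus B$ to $B\setminus A$. A graph is \emph{prime} if it has no decomposition, that is, if removing a complete set never leaves a disconnected graph. The \emph{prime components} of $G$ are its maximal prime induced subgraphs. A graph is chordal exactly when its prime components are complete.

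Following \citet{kloks:95}, a \emph{domino} is a graph in which every vertex lies in at most two cliques. Induced subgraphs of dominoes are dominoes. Hence the prime components of $G$ are dominoes if and only if all its prime induced subgraphs are.

Each vertex has a state space $\X_v$ with a $\sigma$-finite measure $\mu_v$, and $\mu=\bigotimes_v\mu_v$. Passing to equivalent measures, we may take each $\mu_v$ to be a probability measure. A distribution is \emph{Markov} if $X_A\cip X_B\cd X_S$ whenever $S$ separates $A$ from $B$. Let $\M(G)$ be the set of distributions with a density
$$p(x)=\prod_{C\text{ clique}}\psi_C(x_C),\qquad 0<\psi_C<\infty .$$
By the Hammersley--Clifford theorem these are the Markov distributions with strictly positive density. We use only that they are Markov \citep[Prop.\ 3.8]{lauritzen:96}.

We write $P_A$ and $p_A$ for marginals and $\Vert\cdot\Vert$ for the $L_1$ norm. We say that $P_n\to P$ \emph{setwise} if $P_n(H)\to P(H)$ for every measurable $H$, and \emph{on cliques} if $(P_n)_C\to P_C$ in total variation for every clique $C$. The theorem of \citet{lauritzen:24} gives that total variation limits of Markov distributions are Markov.

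Let $(A,B)$ be a decomposition, $S=A\cap B$, and $P,Q\in\M(G)$. Integrating the factorization shows that $P_A\in\M(G_A)$, $P_B\in\M(G_B)$ and $p=p_A\,p_{B|S}$, where $p_{B|S}=p_B/p_S$. From
$p-q=(p_A-q_A)p_{B|S}+q_A(p_{B|S}-q_{B|S})$ and
$\Vert q_S(p_{B|S}-q_{B|S})\Vert\le\Vert p_B-q_B\Vert+\Vert p_S-q_S\Vert$ we get
\begin{equation}\label{eq:glue}
\Vert p-q\Vert\le\Vert p_A-q_A\Vert+2\Vert p_B-q_B\Vert .
\end{equation}

Finally, put $\theta_n(t)=\lfloor 2^nt\rfloor \bmod 2$. Then $\int\theta_n g\,\dd t\to\frac12\int g\,\dd t$ for every $g\in L_1(\mathbb{R})$.

\section{Two lemmas}

The first lemma says that if $v$ lies in at most two cliques, the density cannot oscillate in $x_v$ unless a clique marginal does. For a finite partition of $\X_v$ into sets of positive measure, let $\Pi_v$ be the operator that averages over $x_v$ within each cell.

\begin{lemma}\label{lem:two}
Let $P\in\M(G)$, and let $C_1$ and $C_2$, possibly equal, be the only cliques containing $v$. For all $\eta,M>0$,
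$$\Vert p-\Pi_vp\Vert\le\frac{2}{\eta}\sum_{i=1}^2\Vert p_{C_i}-\Pi_vp_{C_i}\Vert+4\eta M+2\int(p-M)^+\,\dd\mu .$$
\end{lemma}

\begin{proof}
Draw $x$ from $\mu$. Obtain $x'$ from $x$ by redrawing $x_v$ from $\mu_v$ conditioned on its cell, so that $x'$ also has distribution $\mu$. With $h=p(x)-p(x')$ we have $\Vert p-\Pi_vp\Vert\le\E|h|$. By the factorization,
$$\log p(x)-\log p(x')=a-b,$$
where $a$ is a function of $(x_v',x_{C_1})$ and $b$ is a function of $(x_v',x_{C_2})$. Thus $h$ has the sign of $a-b$.

Let $y=(x_v',x_{C_1\cap C_2})$, and let $\rho_y$ be the conditional distribution of $a$ given $y$, obtained by integrating out $x_{C_1\setminus C_2}$. As $x_{C_1\setminus C_2}$ is independent of $(x'_v,x_{C_2})$, this is also the conditional distribution of $a$ given $(y,b)$. Put
$$F_y(t)=\tfrac12\rho_y(-\infty,t)+\tfrac12\rho_y(-\infty,t],\qquad \Delta=F_y(a)-F_y(b).$$
Since $F_y$ is nondecreasing, $\Delta h=|\Delta|\,|h|$. The variables $F_y(a)$ and $F_y(b)$ take values in $[0,1]$ and are functions of $(x_v',x_{C_1})$ and $(x_v',x_{C_2})$ respectively. Further,
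$$\E(h\cd x_v',x_{C_i})=p_{C_i}(x_{C_i})-p_{C_i}(x'_{C_i}),$$
and $\Pi_vp_{C_i}$ has the same value at $x$ and $x'$. Consequently
\begin{equation}\label{eq:monotone}
\E\,|\Delta|\,|h|\le 2\sum_{i=1}^2\Vert p_{C_i}-\Pi_vp_{C_i}\Vert .
\end{equation}

If $a>b$ then $|\Delta|\ge\frac12\rho_y(b,a]$, and the set $\{t>b:\rho_y(b,t]\le2\eta\}$ has $\rho_y$-measure at most $2\eta$. The case $a<b$ is symmetric. Hence the event $D=\{a\ne b,\ |\Delta|\le\eta\}$ has probability at most $4\eta$. Outside $D$ we have $|h|\le|\Delta|\,|h|/\eta$, and on $D$ we use $|h|\le M+(p(x)-M)^++(p(x')-M)^+$. The result follows from (\ref{eq:monotone}).
\end{proof}

The second lemma supplies the two distributions between which our counterexamples will oscillate.

\begin{lemma}\label{lem:three}
Let $G$ be prime and let $T$ be a complete set, possibly empty. Suppose that the cliques containing $T$ are $C_1,\ldots,C_k$, with $k\ge3$. Then there are countable state spaces $\Z_u$, consisting of one point for $u\in T$, and probability mass functions $p,q\in\M(G)$ such that
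\begin{enumerate}
\item[(i)] $p_{C_i}=q_{C_i}$ for $i=1,\ldots,k$;
\item[(ii)] $\log(q/p)=\sum_{i=1}^k\phi_i(z_{C_i})$ for some real functions $\phi_i$;
\item[(iii)] under $(p+q)/2$, some two non-adjacent variables are conditionally dependent given all the others.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A signed measure.} Put $\tau_n=(-2)^n$. Let $\Xi$ consist of $(1,1,1)$, with weight $w=2$, and, for each $n\ge0$, the three permutations of $(\tau_n,\tau_n,\tau_{n+1})$, each with weight $w=-1/\tau_n$. The weights are absolutely summable. Their one-dimensional marginals vanish, because $2-2/\tau_0=0$ and $-1/\tau_{n-1}-2/\tau_n=0$ for $n\ge1$. Index the coordinates of $\xi\in\Xi$ by $\mathbb{Z}_3=\{0,1,2\}$. The sum $\xi_0+\xi_1+\xi_2$ is zero except at $(1,1,1)$.

Consider $y=(y_1,\ldots,y_k)$, where
$$y_1=\xi\in\Xi,\quad y_2=(j,t)\in\mathbb{Z}_3\times\{\tau_0,\tau_1,\ldots\},\quad y_3\in\mathbb{Z}_3,\quad y_4,\ldots,y_k\in\{-1,1\}.$$
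Let $\Gamma_0$ be the set where $t=\xi_j$ and $y_3\in\{j,j+1\}$. On $\Gamma_0$ put
$$m(y)=\pm\, w(\xi)\,y_4\cdots y_k,$$
with the plus sign when $y_3=j+1$, and put $m=0$ elsewhere. Summing $m$ over any one coordinate gives zero. For $y_1$ this is the property of $w$ above, and for each other coordinate two terms cancel.

With $s_0=0$, $s_1=\xi_0$ and $s_2=\xi_0+\xi_1$, define
$$f(y)=y_4\cdots y_k\left(t\,\mathbf{1}_{\{y_3=j+1\}}-s_{y_3}+s_j\right).$$
For $i=1,2,3$, the $i$th term does not involve $y_i$. On $\Gamma_0$ the bracket is zero unless $j=2$ and $y_3=0$, when it equals $\xi_0+\xi_1+\xi_2$. Thus $f$ is bounded on $\Gamma_0$, and
\begin{equation}\label{eq:pairing}
\sum mf=6\cdot2^{k-3}\ne0 .
\end{equation}

\emph{Transfer to the graph.} Let a state $z_u$ consist of one copy of $y_i$ for each $i$ with $u\notin C_i$. This defines $\Z_u$, which is a single point for $u\in T$. The clique $C_i$ holds no copy of $y_i$, and it holds a copy of every other coordinate, as distinct cliques are not nested.

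Identify $y$ with the configuration in which all copies agree with $y$. Then $\Gamma_0$ becomes a subset $\Gamma$ of $\prod_u\Z_u$, and $m$, extended by zero, has vanishing $C_i$-marginals. Extend $f$ to all configurations by evaluating its $i$th term at fixed copies held in $C_i$. It is then a sum of functions of $z_{C_1}$, $z_{C_2}$ and $z_{C_3}$.

Say that $z$ \emph{violates} a clique $C$ of $G$ if $z_C$ is not the restriction of a point of $\Gamma$. Every $z\notin\Gamma$ violates some clique. Indeed, suppose that none is violated. The set $V\setminus C_i$ is connected because $G$ is prime, so all copies of $y_i$ agree. The two conditions defining $\Gamma_0$ are then enforced by $C_3$ and $C_1$.

\emph{Construction of $p$.} Give level $n$ to $(j,\tau_n)$ and to the permutations of $(\tau_n,\tau_n,\tau_{n+1})$, and level $0$ to $(1,1,1)$. The vertices holding a copy of $y_1$ or $y_2$ form the set $W=V\setminus(C_1\cap C_2)$, which is connected and meets every clique. For $A$ meeting $W$, let $L(z_A)$ be the largest level occurring in $z_A$. Each set $\{z:L(z)\le n\}$ is finite. Within a clique that is not violated, levels differ by at most one.

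Let $z\notin\Gamma$. Start at a vertex where $L(z)$ is attained, and follow a shortest path in $W$ to a violated clique $C$. Each edge of the path lies in a clique that is not violated, so
\begin{equation}\label{eq:level}
L(z)\le L(z_C)+|V| .
\end{equation}
Define
$$\varepsilon_n=2^{-n}\Big/\sum_{z:\,L(z)\le n+|V|}e^{|f(z)|}\ \in(0,1].$$
Let $\psi_C(z_C)=\varepsilon_{L(z_C)}$ if $C$ is violated, and $\psi_C(z_C)=1$ otherwise. By (\ref{eq:level}),
$$\sum_{z\notin\Gamma}e^{|f(z)|}\prod_C\psi_C(z_C)\le\sum_{n\ge0}2^{-n}.$$
Let $\xi^*$ be the copy of $y_1$ at a fixed vertex, and put $p\propto|w(\xi^*)|\prod_C\psi_C$. On $\Gamma$ this expression equals $|m|$, and $f$ is bounded there. Hence $p\in\M(G)$, $\sum pe^{|f|}<\infty$, and $|m|\le cp$ for a constant $c$.

\emph{Construction of $q$.} Let $r\propto pe^f$, and let $\mathcal{E}$ be the set of distributions with the same $C_i$-marginals as $p$ for all $i$. This set is convex and closed in total variation, and the relative entropy $I(p\Vert r)$ is finite. By \citet[Thms.\ 2.1 and 2.2]{csiszar:75}, $I(\cdot\Vert r)$ has a minimizer $q$ in $\mathcal{E}$, and $I(p\Vert r)\ge I(p\Vert q)+I(q\Vert r)$. So (i) holds and $q>0$.

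If $d$ has finite support and vanishing $C_i$-marginals, then $q+\epsilon d\in\mathcal{E}$ for small $|\epsilon|$, and differentiation gives $\sum d\log(q/r)=0$. On finitely supported functions, the linear form $d\mapsto\sum d\log(q/r)$ therefore factors through $d\mapsto(d_{C_1},\ldots,d_{C_k})$. Extend the resulting form linearly to all $k$-tuples of finitely supported functions, and take $d$ to be a point mass. This shows that $\log(q/r)$ is a sum of functions of the $z_{C_i}$. The same is true of $f$, so (ii) holds and $q\in\M(G)$.

For small $|\epsilon|$ we also have $p+\epsilon m\in\mathcal{E}$, and $|m|\le cp$ gives
$$I(p+\epsilon m\Vert r)=I(p\Vert r)-\epsilon\sum mf+O(\epsilon^2).$$
By (\ref{eq:pairing}), $p$ is not a minimizer. Thus $q\ne p$.

\emph{The mixture.} Suppose that (iii) fails. Take non-adjacent $u,u'$ and fix all other coordinates. As matrices in $(z_u,z_{u'})$, each of $p$, $q$ and $p+q$ has rank one. Hence $q/p=\alpha(z_u)\beta(z_{u'})$, and $1+\alpha\beta$ has rank one. Its $2\times2$ minors are $(\alpha-\alpha')(\beta-\beta')$, so $\alpha$ or $\beta$ is constant. Therefore $g=\operatorname{sign}\log(q/p)$ has vanishing mixed differences in every non-adjacent pair.

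Fix a configuration $z^*$. M\"obius inversion gives $g=\sum_{K\subseteq V}g_K$, with the bounded terms
$$g_K(z_K)=\sum_{J\subseteq K}(-1)^{|K\setminus J|}g(z_J,z^*_{V\setminus J}).$$
A term vanishes unless $K$ is complete and, by (ii), contained in $\bigcup_iC_i$. In that case $K\cup T$ is complete, so $K$ lies in some $C_i$. Now (i) gives $\sum|q-p|=\sum g\,(q-p)=0$, a contradiction.
\end{proof}

\section{The main results}

We begin with a sufficient condition that applies in every graph.

\begin{theorem}\label{thm:local}
Let $P_n\in\M(G)$ converge to $P$ setwise and on cliques, and suppose that every vertex of $S\subseteq V$ lies in at most two cliques of $G$. Then $(P_n)_S\to P_S$ in total variation. If moreover $A,B,S$ are disjoint and $X_A\cip X_B\cd X_S$ under every $P_n$, then this also holds under $P$.
\end{theorem}

\begin{proof}
By the Vitali--Hahn--Saks theorem, $P$ has a density $p$ and the densities $p_n$ are uniformly integrable. Given $\epsilon>0$, choose $M$ with $2\int(p_n-M)^+\,\dd\mu\le\epsilon$ for all $n$, and put $\eta=\epsilon/(4M)$.

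Linear combinations of indicators of rectangles are dense in $L_1$. For each $v\in S$ we can therefore choose a finite partition with $\Vert p_C-\Pi_vp_C\Vert\le\epsilon\eta/4$ for the cliques $C$ containing $v$. Since $(p_n)_C\to p_C$ in $L_1$, Lemma~\ref{lem:two} gives $\limsup_n\Vert p_n-\Pi_vp_n\Vert\le3\epsilon$. The operators $\Pi_v$ are contractions, so their product $\Pi$ over $v\in S$ satisfies
\begin{equation}\label{eq:compact}
\limsup_n\Vert p_n-\Pi p_n\Vert\le3|S|\epsilon .
\end{equation}

For measurable $H\subseteq\X_{V\setminus S}$ put $p_n^H(x_S)=\int_Hp_n\,\dd\mu_{V\setminus S}$, and define $p^H$ likewise. The bound (\ref{eq:compact}) also holds for $p_n^H$. The functions $\Pi p_n^H$ are constant on finitely many fixed cells, and their values converge by setwise convergence. As $\epsilon$ was arbitrary, $p_n^H$ is a Cauchy sequence in $L_1(\mu_S)$. Setwise convergence identifies its limit as $p^H$. Taking $H=\X_{V\setminus S}$ proves the first assertion.

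The conditional independence says that
$$p_n^{H\cap H'}\,(p_n)_S=p_n^H\,p_n^{H'}\quad\text{almost everywhere}$$
whenever $H$ depends only on $x_A$ and $H'$ only on $x_B$. This identity passes to the limit along a subsequence on which all four factors converge almost everywhere.
\end{proof}

\begin{theorem}\label{thm:main}
For a finite graph $G$ the following are equivalent.
\begin{enumerate}
\item[(a)] In each prime component of $G$, every vertex lies in at most two cliques of that component.
\item[(b)] On all state spaces, if $P_n\in\M(G)$ converges to $P$ setwise and on cliques, then it converges in total variation.
\item[(c)] On all state spaces, if $P_n\in\M(G)$ converges to $P$ setwise and on cliques, then $P$ is Markov.
\end{enumerate}
If (a) fails, there is a counterexample to (c) on $[0,1]^V$ in which all $P_n$ and $P$ have strictly positive Lebesgue densities and the same clique marginals.
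\end{theorem}

\begin{proof}
We prove that (a) implies (b) by induction on $|V|$. If $G$ is prime, apply Theorem~\ref{thm:local} with $S=V$. Otherwise let $(A,B)$ be a decomposition. The graphs $G_A$ and $G_B$ satisfy (a), and each of their cliques lies in a clique of $G$. By induction, $(P_n)_A$ and $(P_n)_B$ converge in total variation. By (\ref{eq:glue}), $P_n$ is a Cauchy sequence in total variation, and its limit must be $P$.

That (b) implies (c) is the theorem of \citet{lauritzen:24}.

Suppose that (a) fails. Then some vertex $v$ lies in $k\ge3$ cliques $C_1,\ldots,C_k$ of a prime component $G_U$. Apply Lemma~\ref{lem:three} to $G_U$ with $T=\{v\}$, and let $\Z_u$ be a single point for $u\notin U$. For each $u$, divide $[0,1]$ into intervals of positive length indexed by $\Z_u$, and write $z_u$ for the index of the interval containing $x_u$. Spreading the masses $p(z)$ and $q(z)$ uniformly over the corresponding boxes gives densities $\bar p,\bar q\in\M(G)$. Neither depends on $x_v$. Define
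$$p_n=\{1-\theta_n(x_v)\}\,\bar p+\theta_n(x_v)\,\bar q=\bar p\,\prod_{i=1}^k\exp\{\theta_n(x_v)\,\phi_i(z_{C_i})\}.$$
Each $C_i$ is complete and contains $v$, so $p_n\in\M(G)$. The sequence converges setwise to the distribution $P$ with density $(\bar p+\bar q)/2$.

Let $C$ be a clique of $G$. If $v\notin C$, integrating out $x_v$ shows that $(P_n)_C=P_C$ for $n\ge1$. If $v\in C$, then $C\cap U$ lies in some $C_i$. So $\bar p_C=\bar q_C$, and again $(P_n)_C=P_C$. The density of $P$ is constant on the boxes, so by Lemma~\ref{lem:three}(iii), $P$ is not Markov.
\end{proof}

Condition (a) can be checked with the decomposition algorithm of \citet{tarjan:85}. It holds for chordal graphs, for cycles, and for line graphs of triangle-free graphs; the last include prime graphs of arbitrarily large treewidth. It fails for $K_{2,3}$, for the wheel with four spokes, and for the $3\times3$ grid.

Weak convergence allows singular limits, and then the class of graphs is smaller.

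\begin{theorem}\label{thm:weak}
A finite graph $G$ is chordal if and only if the following holds on all Polish state spaces: whenever $P_n\in\M(G)$ converges to $P$ weakly and on cliques, $P$ is Markov.
\end{theorem}

\begin{proof}
For chordal $G$, repeated use of (\ref{eq:glue}) shows that $P_n$ is a Cauchy sequence in total variation. Its limit is $P$, which is therefore Markov.

Otherwise $G$ has a chordless cycle with vertices $0,\ldots,d-1$, where $d\ge4$. Giving the other vertices one-point state spaces, we may assume that $G$ is this cycle, which is prime. Let $p^0=p$ and $p^1=q$ be given by Lemma~\ref{lem:three} with $T=\emptyset$, so that $p_e=q_e$ for every edge $e$. The state at $u$ will be $(t_u,z_u)\in\mathbb{R}\times\Z_u$, with Lebesgue and counting measure as reference.

Let $J$ be the adjacency matrix of the cycle, with the sign of the edge $\{0,d-1\}$ reversed. Its eigenvalues are $2\cos\{(2j+1)\pi/d\}$. Hence $K=2\cos(\pi/d)I-J$ is positive semidefinite, and its kernel $\mathcal{N}$ is spanned by $(\cos(\pi u/d))_u$ and $(\sin(\pi u/d))_u$. The centred Gaussian distributions $\gamma^\lambda$ with concentration matrix $I+\lambda K$ belong to $\M(G)$. As $\lambda\to\infty$ they converge weakly to the standard Gaussian distribution $\gamma$ on $\mathcal{N}$.

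For each edge $e$, the projection $\mathcal{N}\to\mathbb{R}^e$ is bijective, since $\sin(\pi/d)\ne0$. It follows that $\gamma^\lambda_e\to\gamma_e$ in total variation. It also follows that there is a linear form $l_e$ with $l_e(t_e)=t_0$ on $\mathcal{N}$.

Put
$$Q_{n,\lambda}(\dd t,z)=\gamma^\lambda(\dd t)\,p^{\theta_n(t_0)}(z),\qquad P=\gamma\otimes\tfrac12(p+q).$$
The edge marginals of $Q_{n,\lambda}$ are $\gamma_e^\lambda\otimes p_e$, and those of $P$ are $\gamma_e\otimes p_e$. Under $\gamma$ the coordinate $t_0$ has a density, so it is almost surely a continuity point of $\theta_n$. Hence $Q_{n,\lambda}$ converges weakly to $\gamma(\dd t)\,p^{\theta_n(t_0)}(z)$ as $\lambda\to\infty$, and this in turn converges to $P$ as $n\to\infty$. Thus, if $\lambda_n$ grows fast enough, $Q_{n,\lambda_n}\to P$ weakly and on cliques. Since $t$ and $z$ are independent under $P$, Lemma~\ref{lem:three}(iii) shows that $P$ is not Markov.

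It remains to approximate $Q_{n,\lambda}$ in total variation by members of $\M(G)$. Write $p^i=\prod_e\psi^i_e(z_e)$. Choose strictly positive mass functions $\rho_u$ on $\Z_u$ and put
$$\psi_e^{i,N}=\min\Big(\psi_e^i,\ N\prod_{u\in e}\rho_u\Big).$$
By monotone convergence we can choose $N$ so that $\prod_e\psi_e^{i,N}$ is within $1/n$ of $p^i$ in $\ell_1$ for $i=0,1$. Every mixed product $\prod_e\psi_e^{i_e,N}$ has total mass at most $N^d$. Consider the finite measure
$$R_{n,\lambda}(\dd t,z)=\gamma^\lambda(\dd t)\prod_e\psi_e^{\theta_n(l_e(t_e)),N}(z_e).$$
After normalization it belongs to $\M(G)$. Moreover,
$$\Vert R_{n,\lambda}-Q_{n,\lambda}\Vert\le\frac1n+(N^d+1)\,\gamma^\lambda\{t:\theta_n(l_e(t_e))\ne\theta_n(t_0)\text{ for some }e\}.$$
The closure of the last event is a $\gamma$-null set, so its probability tends to zero as $\lambda\to\infty$. Take $\lambda_n$ so large that also $\Vert R_{n,\lambda_n}-Q_{n,\lambda_n}\Vert\le2/n$, and let $P_n$ be the normalization of $R_{n,\lambda_n}$.
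\end{proof}

Under (a), the conclusions of Theorem~\ref{thm:main} extend to sequences in the total variation closure of $\M(G)$: replace $P_n$ by a member of $\M(G)$ within distance $1/n$. This covers densities that factorize with zeros, as is seen by replacing $\psi_C$ with $\min(\psi_C,N)+\epsilon$ and normalizing.

The Markov property alone is not enough, even on the four-cycle. Let $U_1,\ldots,U_4$ be independent and uniform on $[0,1]$, let $B=\sum_i\theta_n(U_i)\bmod2$, and put
$$X_1=(U_1,U_2,B),\quad X_2=(U_2,U_3),\quad X_3=(U_3,U_4,B),\quad X_4=(U_4,U_1).$$
Each non-adjacent pair determines all four variables, so the distribution is Markov. Its edge marginals do not depend on $n$. In the setwise limit $B$ is a fair bit independent of $(U_1,\ldots,U_4)$, and $X_1\cip X_3\cd(X_2,X_4)$ fails.

For graphs that violate (a), Theorem~\ref{thm:local} identifies some of the conditional independences that always survive. We have not determined the complete list.

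\section{Acknowledgements}

Several ingredients come from earlier work. \citet{simons:77} observed that marginal distributions determine the expectation of a sum of two variables, but not of three. The monotone transformation in Lemma~\ref{lem:two} is a quantitative form of the usual truncation argument for two summands, and the weights $w$ in Lemma~\ref{lem:three} are an example of Simons' kind. A related failure of integrable potentials for overlapping marginals on $\mathbb{N}^3$ is given by \citet{gladkov:20}. Switching between two distributions with a square wave is a familiar device, used for instance by \citet{sutherland:26}. Rank-two Gaussian distributions on cycles are familiar from \citet{buhl:93}. The positive statement for chordal graphs is a routine consequence of the clique factorization.

\begin{thebibliography}{99}

\bibitem[Barbie and Gupta(2014)]{barbie:14}
M. Barbie and A. Gupta. The topology of information on the space of probability measures over Polish spaces. \emph{Journal of Mathematical Economics}, 52:98--111, 2014.

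\bibitem[Boeken et~al.(2026)]{boeken:26}
P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

\bibitem[Buhl(1993)]{buhl:93}
S. L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. \emph{Scandinavian Journal of Statistics}, 20:263--270, 1993.

\bibitem[Carlier and Laborde(2020)]{carlier:20}
G. Carlier and M. Laborde. A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM Journal on Mathematical Analysis}, 52:709--717, 2020.

\bibitem[Csisz\'ar(1975)]{csiszar:75}
I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158, 1975.

\bibitem[Gladkov et~al.(2020)]{gladkov:20}
N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin. The multistochastic Monge--Kantorovich problem. arXiv:2008.07926, 2020.

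\bibitem[Kloks et~al.(1995)]{kloks:95}
T. Kloks, D. Kratsch, and H. M\"uller. Dominoes. In \emph{Graph-Theoretic Concepts in Computer Science}, LNCS 903, pages 106--120. Springer, 1995.

\bibitem[Lauritzen(1996)]{lauritzen:96}
S. L. Lauritzen. \emph{Graphical Models}. Clarendon Press, Oxford, 1996.

\bibitem[Lauritzen(2024)]{lauritzen:24}
S. Lauritzen. Total variation convergence preserves conditional independence. arXiv:2401.06177, 2024.

\bibitem[Nutz and Wiesel(2022)]{nutz:22}
M. Nutz and J. Wiesel. Stability of Schr\"odinger potentials and convergence of Sinkhorn's algorithm. arXiv:2201.10059, 2022.

\bibitem[Simons(1977)]{simons:77}
G. Simons. An unexpected expectation. \emph{Annals of Probability}, 5:157--158, 1977.

\bibitem[Sutherland(2026)]{sutherland:26}
D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

\bibitem[Tarjan(1985)]{tarjan:85}
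R. E. Tarjan. Decomposition by clique separators. \emph{Discrete Mathematics}, 55:221--232, 1985.

\end{thebibliography}

\end{document}
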